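# Two Timescale Stochastic Approximation for Observer Trajectory Planning without Separation of Observer and Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

In bearings-only tracking, the observer can be steered to make its measurements more informative. Singh, Kantas, Vo, Doucet and Evans [12, 13] do this with a two timescale algorithm, in which a fast recursion learns a variance-reducing baseline for a slow gradient recursion. Their convergence result keeps the observer away from the target, which excludes Gaussian target models, and it shows only that the gradient vanishes along a subsequence. In this report we remove the separation requirement. We assume that bearings are read modulo π, particles are redrawn at each iteration, the target positions have bounded continuous densities, the test function has all moments, and the observer model is bounded with two bounded derivatives. For slow step-sizes $k^{-a}$, $1/2<a\le1$, and any vanishing fast step-sizes, the gradient then tends to zero almost surely. This holds although the fast recursion may have no mean field. In non-degenerate Gaussian models, with slow steps at most a constant times the fast ones, the baseline is almost surely unbounded, yet tracks an explicit limit in probability. The underlying stability criterion also covers scores with exact power tails of any index in $(1,2)$. A counterexample shows that no moment condition of order below two can replace it.

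## 1 The Main Algorithm and its Convergence

Proposition 14 of [12] concerns a two timescale stochastic approximation (SA) algorithm for observer trajectory planning (OTP). Once its separation hypotheses are dropped, the score of a bearing typically has infinite variance. We therefore begin with an analysis of the general algorithm that needs no second moment of the score. Section 2 examines how heavy the tails may be. Section 3 describes OTP and states the main result, Proposition 9, which is proved in Section 4.

**Notation 1** *We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $b(j)$ for a component of $b$, $\mathbf 1$ for the vector of ones, and $t^+=\max(t,0)$. The columns of $\nabla F$ are the gradients of the components of $F$. The constant $C$ may change from line to line.*

Let $F:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, and let $\mathcal A$ be the closure of its range. For $A\in\mathcal A$, let $P_A$ be the law of a triple consisting of a scalar cost $c$, a score $S=\mathrm{diag}(S_1,\dots,S_d)$ and a vector $h$. To minimise $f=J\circ F$, start from deterministic $\theta_0,b_0\in\mathbb R^d$ and iterate

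$$\theta_{k+1}=\theta_k-\alpha_{k+1}\Gamma(b_k)\nabla F(\theta_k)\big[S(c\mathbf 1-b_k)+h\big],\tag{1}$$

$$b_{k+1}=b_k-\beta_{k+1}S^2(b_k-c\mathbf 1).\tag{2}$$

Here $\Gamma(b)=C_0/(1+|b|)$ with $C_0>0$. Given the past $\mathcal F_k$, the triple $(c,S,h)$ is drawn from $P_{\tilde\theta_k}$, where $\tilde\theta_k=F(\theta_k)$. We write $E_k=E(\cdot\mid\mathcal F_k)$. This is algorithm (12)–(15) of [12] in the form it takes for OTP, namely $h_1=cS\mathbf 1$ and $h_2=h$.

The analysis in [12] applies a theorem of Konda and Tsitsiklis [7] to (2), using all moments of $S$, and obtains $\sup_k|b_k|<\infty$. Later two timescale theory [9, 11, 14] also starts from the mean field of the fast recursion. Heavy tails are treated in [10] for multiplicative noise, in [2] for gradient schemes, and in [8] for robustified two timescale updates. These results need a noise moment of order greater than one.

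In our application $S^2$ can have infinite mean, and $\sup_k|b_k|$ can be almost surely infinite. This matters because a large baseline makes $\Gamma(b_k)$ small and may halt (1) prematurely. We know of no earlier convergence result for (1)–(2) in this regime. The use of a fractional moment of a random multiplier comes from the theory of random difference equations [6]; see [4] for constant step gradient descent.

### 1.1 Stability of the fast timescale

**Assumption 1** The step-sizes $\alpha_k\ge0$ and $\beta_k>0$ are deterministic, and for some $s\in(1,2]$,
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^s<\infty,\qquad\beta_k\to0.$$

**Assumption 2** With the same $s$:

(a) $\nabla F$ is bounded, $f$ is bounded below, $\nabla f$ is Hölder continuous with exponent $s-1$, and $\nabla f(\theta)=\nabla F(\theta)E_{F(\theta)}(cS\mathbf 1+h)$.

(b) $E_AS=0$ and $\sup_AE_A(|S|^s+|h|^s)<\infty$. For some constant $K$, $E_A(c^2\mid S)\le K^2$ for all $A$.

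Fix $\epsilon\in(0,1)$. For a coordinate $j$, which we suppress, put $x=\beta S_j^2$ and
$$\mu_A(\beta)=E_A\min(x,1),\qquad\nu_A(\beta)=E_A\min(x^2,x^\epsilon),\qquad r(\beta)=\inf_A\mu_A(\beta).$$
The quantity $\mu$ measures the restoring force in (2), and $\nu$ the effect of rare large multipliers.

**Assumption 3** There are $\eta\in(0,1)$ and $C$ such that, for every coordinate, every $A$ and all sufficiently small $\beta$ (uniformly in $A$),
$$E_A|1-x|^\epsilon\le1-\eta\mu_A(\beta),\tag{3}$$
$$\nu_A(\beta)\le Cr(\beta).\tag{4}$$

**Remark 2** *For $x\ge0$ we have $|1-x|^\epsilon\le1-\epsilon\min(x,1)+\min(x^2,x^\epsilon)$. Hence (3) holds whenever $\nu_A(\beta)=o(\mu_A(\beta))$ uniformly in $A$. This is a uniform version of Feller's criterion for attraction to the normal law [3].*

**Lemma 3** *Under Assumptions 1–3, $\sup_kE|b_k|^\epsilon<\infty$.*

**Proof.** We treat one coordinate. Consider a step $b'=(1-x)b+xc$ under $P_A$, with $\beta$ small. Define
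$$D(b)=(|b|-K)^+,\qquad v(t)=(1+t^2)^{\epsilon/2},\qquad\Phi(b)=v(D(b)),$$
and write $D=D(b)$.

Let $u=(1-x)b+xE_A(c\mid x)$. Since $|E_A(c\mid x)|\le K$,
$$D(u)\le|1-x|D+2K(x-1)^+.$$
The derivative of $D(\cdot)^2$ is 2-Lipschitz, so $E_A(D(b')^2\mid x)\le D(u)^2+K^2x^2$. By Jensen's inequality,
$$E_A(\Phi(b')\mid x)\le\big(1+D(u)^2+K^2x^2\big)^{\epsilon/2}.$$
The right side exceeds $v(|1-x|D)$ by at most $K^2x^2$ if $x\le1$, and by at most $(3Kx)^\epsilon$ if $x>1$. Therefore
$$E_A\Phi(b')\le E_Av(|1-x|D)+C\nu_A(\beta).\tag{5}$$

Define $D_0$ by $\eta D_0^\epsilon=4$, and suppose first that $D<D_0$. The difference $v(|1-x|D)-v(D)$ is non-positive for $x\le2$, and at most $(xD_0)^\epsilon$ for $x>2$. Its mean is thus at most $D_0^\epsilon\nu_A(\beta)$.

Now suppose $D\ge D_0$. The function $v_0(t)=v(t)-t^\epsilon$ takes values in $[0,1]$, and $|tv_0'(t)|\le\epsilon t^\epsilon/(1+t^2)\le1$. Considering $x\le1/2$ and $x>1/2$ separately gives
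$$v_0(|1-x|D)-v_0(D)\le2\min(x,1).$$
By (3), and because $v(D)\le2D^\epsilon$,
$$E_Av(|1-x|D)-v(D)\le\mu_A(\beta)(2-\eta D^\epsilon)\le-\tfrac\eta4\mu_A(\beta)v(D).$$
Combining both cases with (5),
$$E_A\Phi(b')\le\Phi(b)-\tfrac\eta4\mu_A(\beta)\Phi(b)1_{\{D\ge D_0\}}+C\nu_A(\beta).\tag{6}$$

By (4), it follows that for large $k$, with $r_k=r(\beta_{k+1})\le1$,
$$E\Phi(b_{k+1})\le(1-\eta r_k/4)E\Phi(b_k)+Cr_k.$$
This bounds $E\Phi(b_k)$ once it is finite at some large index. It is finite at every index, because $|b'|^\epsilon\le(1+x^\epsilon)|b|^\epsilon+x^\epsilon|c|^\epsilon$ and (4) implies $\sup_AE_A|S_j|^{2\epsilon}<\infty$. ∎

### 1.2 Convergence of the slow timescale

We show that boundedness of $\{b_k\}$ in probability is enough for (1), and then record the outcome as a lemma. We use the martingale convergence theorem (MCT) in the following form [5, Theorem 2.17]: for $p\in[1,2]$, a martingale $M_k$ converges almost surely on the event $\{\sum_kE_k|M_{k+1}-M_k|^p<\infty\}$.

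Let Assumptions 1 and 2 hold, and put $\Gamma_k=\Gamma(b_k)$ and $t_k=\sum_{i\le k}\alpha_i$. Since $\Gamma(b)(1+|b|)=C_0$, we can write
$$\theta_{k+1}=\theta_k-\alpha_{k+1}\big(\Gamma_k\nabla f(\theta_k)+\xi_{k+1}\big),\qquad E_k\xi_{k+1}=0,\quad E_k|\xi_{k+1}|^s\le C.\tag{7}$$
By the MCT, $\sum_k\alpha_k\xi_k$ converges almost surely. The gradient of $f$ is bounded and Hölder continuous, so
$$E_kf(\theta_{k+1})\le f(\theta_k)-\alpha_{k+1}\Gamma_k|\nabla f(\theta_k)|^2+C\alpha_{k+1}^s.$$
Thus $f(\theta_k)+C\sum_{i>k}\alpha_i^s$ is a supermartingale bounded below. Hence $f(\theta_k)$ converges almost surely, and
$$E\sum_k\alpha_{k+1}\Gamma_k|\nabla f(\theta_k)|^2<\infty.\tag{8}$$

Suppose $\{b_k\}$ is bounded in probability. Given $\delta>0$, choose $M$ with $P(|b_i|>M)\le\delta$ for all $i$. Markov's inequality, applied to $\sum_{i<k}\alpha_{i+1}1_{\{|b_i|>M\}}$, gives
$$P\Big(\sum_{i<k}\alpha_{i+1}\Gamma_i\ge\frac{C_0t_k}{2(1+M)}\Big)\ge1-2\delta.\tag{9}$$
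Letting $k\to\infty$ and then $\delta\to0$ shows that $\sum_i\alpha_{i+1}\Gamma_i=\infty$ almost surely. By (8), $\liminf_k|\nabla f(\theta_k)|=0$.

The passage to a full limit is the crossing argument of Bertsekas and Tsitsiklis [1]. Suppose $|\nabla f(\theta_n)|>2\delta$ for infinitely many $n$. For each such $n$, let $m>n$ be the first index with $|\nabla f(\theta_m)|<\delta$. Then
$$|\theta_m-\theta_n|\le\frac1\delta\sum_{i\ge n}\alpha_{i+1}\Gamma_i|\nabla f(\theta_i)|^2+\Big|\sum_{n<i\le m}\alpha_i\xi_i\Big|\longrightarrow0.$$
This contradicts the uniform continuity of $\nabla f$. Together with (7)–(9), we have proved the following.

**Lemma 4** *Let Assumptions 1 and 2 hold, and let $\{b_k\}$ be bounded in probability, as it is under Assumption 3. Then, almost surely, $f(\theta_k)$ converges, $\nabla f(\theta_k)\to0$, and for every $T$,*
$$\lim_{n\to\infty}\ \max\{|\theta_m-\theta_n|:m\ge n,\ t_m-t_n\le T\}=0.\tag{10}$$
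*Moreover, $t_k\min_{i<k}|\nabla f(\theta_i)|^2$ is bounded in probability.*

### 1.3 Convergence of the fast timescale

When $E_AS_j^2=\infty$, the usual optimal baseline $E_A(cS_j^2)/E_AS_j^2$ is undefined. We use instead
$$\bar b_j(A,\beta)=\frac{E_A[c\min(S_j^2,1/\beta)]}{E_A\min(S_j^2,1/\beta)},\qquad b_j^*(A)=\lim_{\beta\to0}\bar b_j(A,\beta).\tag{11}$$
Note that $\bar b_j(A,\beta)$ minimises the truncated second moment $E_A[(c-b)^2\min(S_j^2,1/\beta)]$ over $b$, and that $|\bar b_j|\le K$.

**Assumption 4** For every coordinate, as $\beta\to0$,
$$\beta=O(r(\beta)),\qquad\sup_A\mu_A(\beta)=O(r(\beta)),\qquad\sup_A\nu_A(\beta)=o(r(\beta)).$$
The limit in (11) exists uniformly in $A$, and $b^*$ is uniformly continuous.

By Remark 2, this implies Assumption 3.

**Lemma 5** *Let Assumptions 1, 2 and 4 hold, and let $\alpha_k=O(\beta_k)$.*

*(a) $b_k-b^*(\tilde\theta_k)\to0$ in probability.*

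*(b) If also $\sup_AE_A|S|^{2q}<\infty$ and $\sum_k\beta_k^q<\infty$ for some $q\in(1,2]$, the convergence is almost sure.*

**Proof.** Fix a coordinate and $T>0$. The hypotheses give $\sum_ir_i=\infty$. For large $k$, choose $n=n(k)$ with $T\le\sum_{i=n}^{k-1}r_i\le T+1$. Then $n\to\infty$ and $t_k-t_n\le C(T+1)$. By (10), almost surely,
$$\max_{n\le i\le k}|b^*(\tilde\theta_i)-b^*(\tilde\theta_n)|\to0.\tag{12}$$

(a) Run a copy $\hat b_i$ of (2) from $\hat b_n=b_n$, with the same samples but with $x$ replaced by $\min(x,1)$. Since $P_A(x>1)\le\nu_A(\beta)$,
$$P(\hat b_k\ne b_k)\le\sum_{i=n}^{k-1}\sup_A\nu_A(\beta_{i+1})\to0.$$
Put $e_i=\hat b_i-b^*(\tilde\theta_n)$ and $\delta_i=\bar b(\tilde\theta_i,\beta_{i+1})-b^*(\tilde\theta_n)$. With $\mu$ and $\nu$ evaluated at $(\tilde\theta_i,\beta_{i+1})$, for large $n$,
$$E_ie_{i+1}^2\le e_i^2-2\mu e_i(e_i-\delta_i)+\nu(2e_i^2+8K^2)\le(1-r_i/2)e_i^2+Cr_i\delta_i^2+o(r_i).$$
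The last term is deterministic. The $\delta_i$ are bounded by $2K$, and $\max_{n\le i<k}|\delta_i|\to0$ almost surely by (12) and Assumption 4. Iterating and using dominated convergence,
$$\limsup_kE\big[e_k^2\,1_{\{|b_n|\le M\}}\big]\le e^{-T/2}(M+K)^2.$$
By Lemma 3, $\sup_nP(|b_n|>M)\to0$ as $M\to\infty$. Choosing $M$ and then $T$ large, and using (12), proves (a).

(b) Now $\nu_A(\beta)\le E_Ax^q\le C\beta^q$. By (6) and supermartingale convergence, $\{b_k\}$ is almost surely bounded. With $I_i=E_{\tilde\theta_i}S_j^2$, which is bounded, write
$$b_{i+1}=b_i-\beta_{i+1}I_i\big(b_i-b^*(\tilde\theta_i)\big)+M_{i+1}-M_i.$$
The martingale $M$ satisfies $E_i|M_{i+1}-M_i|^q\le C\beta_{i+1}^q(1+|b_i|)^q$, so it converges by the MCT. This time let $e_i=b_i-b^*(\tilde\theta_n)-(M_i-M_n)$. Then
$$e_{i+1}=(1-\beta_{i+1}I_i)e_i+\beta_{i+1}I_i\big[b^*(\tilde\theta_i)-b^*(\tilde\theta_n)-(M_i-M_n)\big].$$
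The bracket tends to zero uniformly for $n\le i<k$, and $r_i\le\beta_{i+1}I_i\le1$ for large $n$. Hence $|e_k|\le e^{-T}|e_n|+o(1)$ almost surely. Let $T\to\infty$ through the integers. ∎

## 2 Scores with Heavier Tails

The score in OTP has tail index at least two. The results of Section 1 extend to every index above one, that is, to every index for which the score has a mean, provided the tail is regular.

**Proposition 6** *Let $1<\gamma<2$. Suppose that for each $j$, $t^\gamma P_A(|S_j|>t)\to\tau_j(A)$ uniformly in $A$ as $t\to\infty$, where $\tau_j$ is bounded above and away from zero. Then Assumption 3 holds for every $\epsilon\in(0,\gamma-1)$.*

**Proof.** Put $\kappa=\gamma/2$, so that $\epsilon<\kappa<1$. For each $y>0$, the quantity $\beta^{-\kappa}P_A(x>y)$ is at most $Cy^{-\kappa}$ and tends to $\tau_j(A)y^{-\kappa}$ uniformly in $A$. Let $u$ be locally absolutely continuous, with $u(0)=0$ and $\int_0^\infty|u'(y)|y^{-\kappa}dy<\infty$. By dominated convergence, uniformly in $A$,
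$$\beta^{-\kappa}E_Au(x)=\beta^{-\kappa}\int_0^\infty u'(y)P_A(x>y)\,dy\longrightarrow\tau_j(A)\int_0^\infty u'(y)y^{-\kappa}dy.$$
Taking $u(y)=\min(y,1)$ and $u(y)=\min(y^2,y^\epsilon)$ shows that $\mu_A$ and $\nu_A$ are both of exact order $\beta^\kappa$. This gives (4).

For $u(y)=|1-y|^\epsilon-1$, the last integral equals
$$\epsilon\,\big[B(\epsilon,\kappa-\epsilon)-B(\epsilon,1-\kappa)\big],$$
where $B$ is the beta function. This is negative, since $B(\epsilon,\cdot)$ is strictly decreasing and $\kappa-\epsilon>1-\kappa$. This gives (3). ∎

Two-sided bounds on the tail are not enough. In particular, no moment condition of order below two can replace Assumption 3.

**Proposition 7** *For each $\gamma\in(1,2)$ there is an instance of (1)–(2) with $d=1$, $\alpha_k=1/k$, $\beta_k\asymp k^{-3/4}$ and $P_A(|S|>t)\asymp t^{-\gamma}$ as $t\to\infty$, which satisfies Assumptions 1 and 2 for every $s\in(1,\gamma)$, and in which $\theta_k$ converges almost surely to a point where $\nabla f\ne0$.*

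**Proof.** Take $F(\theta)=\theta$, $f=\operatorname{atan}$, $c=0$, $h=f'(\theta)$ and $b_0=1$. Put $\kappa=\gamma/2$, and choose $Q\ge8$ so large that $8\sum_{n\ge1}Q^{-(1-\kappa)n}\le1/2$. Let $S$ be symmetric with
$$P(S^2=4Q^m)=(1-Q^{-\kappa})Q^{-\kappa m},\qquad m\ge0.$$
Let $\beta_k=Q^{-m_k}$, where $m_k=\lceil\frac34\log_Qk\rceil$.

Then $\log|b_k|=\Lambda_1+\dots+\Lambda_k$, where the $\Lambda_k$ are independent and distributed as $\log|1-\beta_kS^2|$. We have
$$E\Lambda_k=(1-Q^{-\kappa})\beta_k^\kappa\sum_{i\ge-m_k}Q^{-\kappa i}\log|1-4Q^i|.$$
The term $i=0$ is $\log3>1$, and the terms with $i>0$ are positive. Those with $i<0$ total at least $-1/2$, because $\log(1-y)\ge-2y$ on $[0,1/2]$. Thus $E\Lambda_k\ge\beta_k^\kappa/C$. The same expansion gives $E\Lambda_k^2\le C\beta_k^\kappa$.

Since $\sum_{i\le k}\beta_i^\kappa\asymp k^{1-3\kappa/4}$, Kolmogorov's strong law gives $\log|b_k|\ge k^{1-3\kappa/4}/C$ for large $k$, almost surely. Hence $\sum_k\alpha_{k+1}\Gamma_k<\infty$. By (7), $\theta_k$ has a finite limit, and $f'$ has no zeros. ∎

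## 3 Trajectory Planning Problem

We recall the problem of [12, 13]. A target follows a random trajectory $X_{0:N}$ whose law does not depend on the observer. Its position at epoch $i$ is $Z_i\in\mathbb R^2$. The observer positions $A=(A_1,\dots,A_N)=F(\theta)$ are determined by controls $\theta\in\mathbb R^{2N}$. From now on, $F$ is bounded and has bounded, continuous first and second derivatives, so $\mathcal A$ is compact. The saturated acceleration model of [12, Example 13] has these properties.

The posterior is approximated by $L$ particle trajectories $X^{(l)}_{0:N}$, with positions $Z^{(l)}_i$ and weights $w_l$. For a test function $\psi$, put $\psi_l=\psi(X^{(l)}_{0:N})$. The cost and the criterion are
$$c=\sum_lw_l\psi_l^2-\Big(\sum_lw_l\psi_l\Big)^2,\qquad J(A)=E_Ac.$$

### 3.1 Bearings-only Tracking

The measurements are
$$Y_i=\phi(Z_i-A_i)+V_i,\qquad\phi(z)=\operatorname{atan}\big(z(1)/z(2)\big),$$
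where the $V_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of all trajectories. Let $g$ be the noise density and $\lambda=g'/g$. The weights sum to one and satisfy
$$w_l\propto\prod_ig\big(Y_i-\phi(Z^{(l)}_i-A_i)\big).$$
The two entries of $S$ belonging to epoch $i$ are
$$\lambda(V_i)\,\frac{(z(2),-z(1))}{|z|^2},\qquad z=Z_i-A_i.\tag{13}$$
Finally, $h=\nabla_Ac$, computed with the measurements and particles held fixed. We consider two cases.

**Case I (separated).** The function $g$ is the normal density on $\mathbb R$, and the particles are fixed. For some $q\in(1,2]$, and all $i,j,l$,
$$\sup_AE|Z_i(2)-A_i(2)|^{-2q}<\infty,\qquad\inf_A|Z_i^{(l)}(2)-A_i(2)|>0,\qquad\inf_AE_AS_j^2>0,\tag{14}$$
where $A$ runs over the range of $F$.

These are conditions (42)–(45) of [12], except that [12] requires all negative moments. Proposition 14 of [12] also assumes $\sum\beta_k^2<\infty$ and $\sum(\alpha_k/\beta_k)^p<\infty$ for some $p$. It concludes that $b_k-b^*(\tilde\theta_k)\to0$ and $\liminf_k|\nabla f(\theta_k)|=0$ almost surely.

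**Case II (not separated).** Angles are read modulo $\pi$, so $g$ is the wrapped normal density on $\mathbb R/\pi\mathbb Z$. At each iteration the particles are drawn afresh from the law of $X_{0:N}$, independently of each other and of the target, and $E_A$ includes this draw. All moments of $\psi(X_{0:N})$ are finite. Each $Z_i$ has a bounded density $\rho_i$ such that, at every $a\in\mathbb R^2$, one of the following holds:

- $\rho_i(z)\to0$ as $z\to a$;
- $\rho_i$ is bounded away from zero on some circular sector with vertex $a$.

Every bounded continuous density qualifies, as does the uniform density on a polygon. Nothing is assumed about the position of the observer relative to the target.

The two conventions in Case II remove discontinuities that separation hides. On the real line, $\phi$ jumps by $\pi$ across $z(2)=0$, and the score does not register the jump. With fixed particles, $J$ can be discontinuous where the observer meets a particle. The recursions (1)–(2) are unchanged.

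**Example 8** *Let the target be a jump Markov linear system with Gaussian initial state and noise, the model suggested in [12, Section 3.1]. Suppose $Z_{1:N}$ is non-degenerate given each mode sequence, and $\psi$ has polynomial growth. Then $E|Z_i(2)-a|^{-1}=\infty$ for every $a$, so (14) fails for every $F$. The distributional conditions of Case II hold, as do the density conditions in (c) below.*

**Proposition 9** *Let Assumption 1 hold, with $s<2$ in Case II.*

*(a) In both cases, $\sup_kE|b_k|^\epsilon<\infty$ for every $\epsilon\in(0,1)$. Almost surely, $J(\tilde\theta_k)$ converges and*
$$\lim_{k\to\infty}\nabla(J\circ F)(\theta_k)=0.$$
*Moreover, $t_k\min_{i<k}|\nabla(J\circ F)(\theta_i)|^2$ is bounded in probability.*

*(b) In Case I, suppose $\alpha_k=O(\beta_k)$ and $\sum_k\beta_k^q<\infty$. Then $b_k-b^*(\tilde\theta_k)\to0$ almost surely, where $b_j^*(A)=E_A(cS_j^2)/E_AS_j^2$.*

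*(c) In Case II, suppose $\alpha_k=O(\beta_k)$, and that $Z_{1:N}$ has a continuous density whose marginals $\rho_i$ are continuous and positive. Then $E_AS_j^2=\infty$ for all $A$ and $j$. The limit $b^*$ in (11) exists, is given by (17) below, and*
$$b_k-b^*(\tilde\theta_k)\to0\quad\text{in probability}.$$
*If in addition $L\ge2$ and $\psi(X_{0:N})$ is not almost surely constant, then $\limsup_k|b_k(j)|=\infty$ almost surely, for every $j$.*

**Remark 10** *The step-size conditions of [12] imply all those above, with $q=2$. Indeed, they give $\alpha_k=o(\beta_k)$, and Hölder's inequality gives $\sum\alpha_k^s<\infty$ for $s=2p/(p+2)<2$. Part (a) needs no relation between the two step-size sequences, and parts (b) and (c) allow $\alpha_k=\beta_k$.*

**Remark 11** *In Case I, the improvement from $\liminf$ to $\lim$ uses only the method of [1]. The main contribution is Case II. There, part (c) shows that almost sure tracking is false, so no argument resting on almost sure boundedness of $b_k$ could give (a). We do not claim that the controls $\theta_k$ themselves converge.*

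## 4 Proof of Proposition 9

Put $W=\max_l\psi_l^2$. Then $0\le c\le W$, and $W$ has all moments and is independent of $S$. Hence $E_A(c^2\mid S)\le EW^2$.

Section 4.1 verifies Assumption 3 in both cases, and Assumption 4 in the settings of (b) and (c). Section 4.2 verifies the rest of Assumption 2. Lemmas 3–5 then give all the assertions except the unboundedness in (c), which is proved in Section 4.3.

### 4.1 Verifying the assumptions for the fast timescale

Fix $\epsilon\in(0,1)$ and a coordinate $j$ belonging to epoch $i$.

#### 4.1.1 Case I

The first two bounds in (14) extend to $\mathcal A$, by Fatou's lemma and by continuity respectively. By (13), $\sup_AE_A|S|^{2q}<\infty$.

Regard $c$ and $S$ as functions of $A$, the trajectories and the noise. At any given point of $\mathcal A$ they are almost surely continuous in $A$. Since $S_j^2$ and $cS_j^2$ are bounded in $L^q$, the functions $E_AS_j^2$ and $E_A(cS_j^2)$ are continuous on $\mathcal A$. The first is bounded away from zero by (14).

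We have $0\le x-\min(x,1)\le x^q$ and $\min(x^2,x^\epsilon)\le x^q$. Therefore, uniformly in $A$,
$$\mu_A(\beta)=\beta E_AS_j^2+O(\beta^q),\qquad E_A[c\min(x,1)]=\beta E_A(cS_j^2)+O(\beta^q),\qquad\nu_A(\beta)=O(\beta^q).$$
Assumption 4 follows, and hence so does Assumption 3.

#### 4.1.2 Case II: Assumption 3

The wrapped normal density is smooth, positive and non-constant. Thus $\bar\lambda=\sup|\lambda|$ is finite and $E\lambda(V_i)^2>0$. Write $Z_i-A_i=te_\varphi$, with $t>0$ and $e_\varphi=(\sin\varphi,\cos\varphi)$. By (13),
$$x=\beta\lambda(V_i)^2u(\varphi)^2/t^2,$$
where $u$ is $\cos$ or $\sin$ according to $j$. The event $x>y$ forces $t^2<\bar\lambda^2\beta/y$, so
$$P_A(x>y)\le\frac{\pi\bar\lambda^2\beta}{y}\operatorname*{ess\,sup}_{|z|^2\le\bar\lambda^2\beta/y}\rho_i(A_i+z).\tag{15}$$
Consequently,
$$\nu_A(\beta)=\int_0^12y\,P_A(x>y)\,dy+\int_1^\infty\epsilon y^{\epsilon-1}P_A(x>y)\,dy\le C\beta.\tag{16}$$

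Fix $A^*\in\mathcal A$ and let $(A,\beta)\to(A^*,0)$. By Fatou's lemma,
$$\liminf\frac{\mu_A(\beta)}\beta\ge E_{A^*}S_j^2=E\lambda(V_i)^2\int_0^\infty\!\!\int_0^{2\pi}u(\varphi)^2\rho_i(A_i^*+te_\varphi)\,d\varphi\,\frac{dt}t>0.$$
If $\rho_i$ is bounded below on a sector with vertex $A_i^*$, this integral is infinite. Otherwise $\rho_i$ tends to zero at $A_i^*$, and (15), (16) and dominated convergence give $\nu_A(\beta)/\beta\to0$. In either case $\nu_A(\beta)/\mu_A(\beta)\to0$.

Since $\mathcal A$ is compact, it follows that $\sup_A\nu_A(\beta)/\mu_A(\beta)\to0$ and $\liminf_{\beta\to0}r(\beta)/\beta>0$. The first fact gives (3), by Remark 2. The second, together with (16), gives (4).

#### 4.1.3 Case II: Assumption 4

Assume the density conditions of (c). The preceding integral then shows that $E_AS_j^2=\infty$ for every $A$.

Let $p$ be the density of $Z_{1:N}$, and write $z_{-i}=(z_n)_{n\ne i}$. For $\zeta\in\{1,c\}$, let $\chi_\zeta(A,\varphi,z_{-i})$ be the expectation of $\zeta\lambda(V_i)^2$ over the noise and the particles, when
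$$Y_i=\varphi+V_i,\qquad Y_n=\phi(z_n-A_n)+V_n\quad(n\ne i).$$
This function is bounded. By dominated convergence it is continuous in $(A,\varphi)$ wherever $z_n\ne A_n$ for all $n\ne i$, since the particle positions have densities. Define, for $t\ge0$,
$$G_\zeta(A,t,\varphi)=\int p(A_i+te_\varphi,z_{-i})\,\chi_\zeta(A,\varphi,z_{-i})\,dz_{-i},$$
where the first argument of $p$ is $z_i$. Because $p$ and $\rho_i$ are continuous, Scheffé's lemma shows that $z_i\mapsto p(z_i,\cdot)$ is continuous in $L^1$. Hence $G_\zeta$ is uniformly continuous on $\mathcal A\times[0,1]\times[0,2\pi]$.

The regions $t<\bar\lambda\sqrt\beta$ and $t>1$ each contribute $O(\beta)$ to $E_A[\zeta\min(x,1)]$. Between them $x\le1$. Thus, uniformly in $A$,
$$\begin{aligned}E_A[\zeta\min(x,1)]&=\beta\int_{\bar\lambda\sqrt\beta}^1\int_0^{2\pi}u(\varphi)^2G_\zeta(A,t,\varphi)\,d\varphi\,\frac{dt}t+O(\beta)\\&=\frac\beta2\log\frac1\beta\,\Big(\int_0^{2\pi}u(\varphi)^2G_\zeta(A,0,\varphi)\,d\varphi+o(1)\Big).\end{aligned}$$
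For $\zeta=1$, the last integral is $\pi\rho_i(A_i)E\lambda(V_i)^2$, which is bounded above and away from zero on $\mathcal A$. So $\mu_A(\beta)\asymp\beta\log(1/\beta)$ uniformly, while $\nu_A(\beta)=O(\beta)$. Moreover, $\bar b_j(A,\beta)$ converges uniformly to the continuous function
$$b_j^*(A)=\frac{\int_0^{2\pi}u(\varphi)^2G_c(A,0,\varphi)\,d\varphi}{\pi\rho_i(A_i)E\lambda(V_i)^2}.\tag{17}$$
This verifies Assumption 4. The limit is a weighted mean of the cost, given that the target coincides with the observer at epoch $i$.

### 4.2 Verifying the assumptions for the slow timescale

Let $\ell(z)=|z(2)|$ in Case I and $\ell(z)=|z|$ in Case II. Where $\ell>0$, the bearing $\phi$ is smooth, with $|\nabla\phi|\le1/\ell$ and $|\nabla^2\phi|\le C/\ell^2$. Put $Z_i^{(0)}=Z_i$ and
$$\Delta(A)=\min_{1\le i\le N,\ 0\le l\le L}\ell(Z_i^{(l)}-A_i).$$
This is a 1-Lipschitz function of $A$, and
$$\sup_{A\in\mathcal A}E\big[(1+W)^2\Delta(A)^{-s}\big]<\infty.\tag{18}$$
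In Case I, (18) follows from (14). In Case II it follows from $P(\Delta(A)\le t)\le Ct^2$, $s<2$ and Hölder's inequality.

**Moments.** With $\varphi_i^{(l)}=\phi(Z_i^{(l)}-A_i)$, we have for $1\le l,m\le L$
$$\frac{\partial w_l}{\partial\varphi_i^{(m)}}=w_l\big(w_m-1_{\{l=m\}}\big)\lambda(Y_i-\varphi_i^{(m)}).\tag{19}$$
In Case II, $\lambda$ and $\lambda'$ are bounded. In Case I, $\lambda$ is linear and the angles are bounded. In both cases
$$|S|+|h|\le C(1+W)(1+|V_{1:N}|)/\Delta(A),$$
so (18) bounds the $s$-th moments of $S$ and $h$. Also $E_AS=0$, since $E\lambda(V_i)=\int g'=0$. This completes Assumption 2(b).

**Regularity.** The conditional mean of $c$ given all the trajectories is
$$\Psi(A)=\int c\,\prod_ig(y_i-\varphi_i^{(0)})\,dy,$$
and $J=E\Psi$. By (19), we may differentiate twice under the integral with respect to the angles, and the derivatives are bounded by $CW$. Hence, where $\Delta(A)>0$,
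$$|\nabla\Psi(A)|\le CW/\Delta(A),\qquad|\nabla^2\Psi(A)|\le CW/\Delta(A)^2,$$
and $\nabla\Psi(A)$ is the conditional mean of $cS\mathbf 1+h$.

Let $A,A'\in\mathcal A$ and $\delta=|A-A'|$. If $\Delta(A)\ge2\delta$, apply the second bound along the segment from $A$ to $A'$. Otherwise $\Delta(A)$ and $\Delta(A')$ are both at most $3\delta$, and we apply the first bound at each endpoint. Either way, almost surely,
$$|\nabla\Psi(A)-\nabla\Psi(A')|\le CW\delta^{s-1}\big(\Delta(A)^{-s}+\Delta(A')^{-s}\big).$$
By (18), $H(A)=E_A(cS\mathbf 1+h)$ is bounded and Hölder continuous with exponent $s-1$.

It remains to identify the gradient. Given $\theta$ and $\theta'$, put $\theta(t)=\theta+t(\theta'-\theta)$ and $A(t)=F(\theta(t))$. By (18),
$$E\int_0^1\frac{1+W}{\Delta(A(t))}\,dt<\infty.$$
A non-negative Lipschitz function with integrable reciprocal has no zero. So, almost surely, $\Psi$ is smooth along the whole path. Fubini's theorem gives
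$$f(\theta')-f(\theta)=\int_0^1(\theta'-\theta)^T\nabla F(\theta(t))H(A(t))\,dt.$$
Hence $\nabla f(\theta)=\nabla F(\theta)H(F(\theta))$. This is Hölder continuous with exponent $s-1$, because $\nabla F$ is bounded and Lipschitz. Since $f\ge0$, Assumption 2(a) holds.

### 4.3 Unboundedness of the baseline

Assume all the hypotheses of (c). In Case II every weight is at least $w_*=L^{-1}(\min g/\max g)^N$. Therefore
$$\tfrac12w_*(\psi_1-\psi_2)^2\le c\le\max_{l,m}(\psi_l-\psi_m)^2.$$
Since $\psi(X_{0:N})$ is not constant, there is a $\delta>0$ for which
$$B_1=\{\tfrac12w_*(\psi_1-\psi_2)^2\ge3\delta\}$$
has positive probability. The event $B_2=\{\max_{l,m}(\psi_l-\psi_m)^2\le\delta\}$ also has positive probability, because all the $\psi_l$ may fall near one point of their common support. Both events are independent of $S$. For any real $b$, the inequality $|c-b|\ge\delta$ holds throughout at least one of them.

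Fix $y>0$, and choose $\lambda_0>0$ with $P(|\lambda(V_i)|\ge\lambda_0)>0$. We have $x>y$ whenever $|\lambda(V_i)|\ge\lambda_0$, $u(\varphi)^2\ge1/2$ and $t^2<\beta\lambda_0^2/(2y)$. Since $\rho_i$ is positive and continuous and $\mathcal A$ is compact, $P_A(x>y)\ge\beta/C_y$ for all $A$ and all small $\beta$. By (2), for large $k$,
$$P\big(|b_{k+1}(j)-b_k(j)|>y\delta\mid\mathcal F_k\big)\ge\min\{P(B_1),P(B_2)\}\,\beta_{k+1}/C_y.$$
The right side is not summable, because $\alpha_k=O(\beta_k)$. By the conditional Borel–Cantelli lemma [5], increments larger than $y\delta$ occur infinitely often, almost surely. As $y$ is arbitrary, $\limsup_k|b_k(j)|=\infty$ almost surely. ∎
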